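# Sliding with arbitrary oracles: the exact high-dimensional bit complexity of strongly convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits each summand of a composite objective must supply when it has its own oracle and this oracle may be asked any yes/no question. Let $f$ be $\mu$-strongly convex and $L$-smooth with $\mu<L$, and let $h$ be convex and $M$-smooth with $0<M\le\infty$. Let the dimension tend to infinity first and the error to zero afterwards. Then randomized methods can minimize $f+h$ with $r_f$ and $r_h$ expected bits from the two oracles, per coordinate and per binary digit of accuracy, if and only if $r_f,r_h>1$ and
$$\Big(1-\frac1{r_f}\Big)\Big(1-\frac1{r_h}\Big)\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad \kappa=\frac{L(M+\mu)}{\mu(M+L)}.$$
The lower bound comes from a general theorem on symmetric matrices with fixed finite spectra and independent uniformly random eigenbases. For applying any uniform limit of polynomials in these matrices to a vector, linear methods with Gaussian quantization asymptotically attain the entire optimal trade-off between bits and mean squared error. We solve this trade-off in closed form, at high accuracy, for strongly convex sums of such random convex quadratics. In the same limit we also find the exact worst-case total rate for any fixed number of $\mu$-strongly convex, $L$-smooth summands.

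## 1 Introduction

This paper determines how much information has to be extracted from each summand of a composite objective in order to minimize it. Our starting point is the problem
$$\min_{x\in\mathbb R^n}\{\phi(x):=f(x)+h(x)\}.\tag{1.1}$$
Here $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $0<\mu<L$, and $h$ is convex with $M$-Lipschitz gradient. The value $M=\infty$ means that $h$ is any closed proper convex function. This covers the bilinear saddle point term $h(x)=\max_{y\in Y}\langle Kx,y\rangle-J(y)$.

Building on gradient sliding [12], Lan and Ouyang [13] proved that, for $L\le M<\infty$, an $\varepsilon$-solution of (1.1) can be found with
$$\mathcal O\Big(\sqrt{L/\mu}\,\log\frac1\varepsilon\Big)\quad\text{and}\quad \mathcal O\Big(\sqrt{M/\mu}\,\log\frac1\varepsilon\Big)\tag{1.2}$$
evaluations of $\nabla f$ and $\nabla h$, respectively. Their gain over the classical theory [19] comes from replacing one oracle for $\phi$ by two separate oracles. Separate complexity bounds have since been found for many other problems (see, e.g., [11, 20, 31]).

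Once the black box has been split, there is no reason to insist that its parts return gradients. An oracle for $f$ could return a proximal point, a sketch of a Hessian, or anything else computed from complete knowledge of $f$. Such oracles can be compared by counting the bits that they return. A single unrestricted oracle for $\phi$ needs only about $n\log_2(1/\delta)$ bits to locate a minimizer in the unit ball within distance $\delta$, whatever the condition number. We ask what the corresponding numbers are for two unrestricted oracles. In particular, is the factor $\sqrt{L/\mu}$ in (1.2) caused by the use of gradients, or by the separation itself?

This is a question of communication complexity, in the setting introduced by Tsitsiklis and Luo [24]. Their lower bound does not grow with the condition number, and Korhonen and Alistarh [10] leave this dependence open. The lower bounds for linear algebra in [5, 26] depend on the bit length of the data or on the logarithm of the condition number. Arjevani and Shamir [1] obtain the square root of the condition number for rounds of communication under a span assumption. They ask for multi-round bounds without it. Recent lower bounds also restrict the form of the messages [16, 25]. For quantized gradient methods with a single oracle, see [15].

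We prove three results. Firstly, suppose that the oracles return $r_fn\log_2(1/\delta)$ and $r_hn\log_2(1/\delta)$ bits. As $n\to\infty$ and then $\delta\to0$, problem (1.1) can be solved in the worst case exactly when $r_f,r_h>1$ and
$$\Big(1-\frac1{r_f}\Big)\Big(1-\frac1{r_h}\Big)\ge\rho^2,\qquad \rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa:=\frac{1/\mu+1/M}{1/L+1/M}\tag{1.3}$$
(Theorem 3.5). The least total rate is therefore $\sqrt\kappa+1$. Since $\kappa\le L/\mu$, neither rate needs to diverge as $M\to\infty$. The two rates trade off against each other, but no finite $r_h$ brings $r_f$ down to $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$. For $m$ summands that are all $\mu$-strongly convex and $L$-smooth, the least total rate is (Theorem 3.7)
$$\frac12\left(m+\sqrt{m^2+(m-1)\frac{(L-\mu)^2}{\mu L}}\right).\tag{1.4}$$
This has the same order as the number of component evaluations per digit in finite-sum optimization [30].

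Secondly, we find the rates spectrum by spectrum. Consider $m$ convex quadratics, at least one of them strongly convex, whose Hessians have prescribed finite spectra and independent uniformly random eigenbases. The attainable rates are the vectors $r\in(1,\infty)^m$ with
$$\sum_{i=1}^m\frac{c_i}{1+c_i-1/r_i}\le1,\tag{1.5}$$
where $c_i$ is the variance of an explicit normalized resolvent of the $i$-th Hessian (Theorem 3.3).

Thirdly, these lower bounds follow from a theorem that is not tied to minimization. For such random matrices $A_1,\dots,A_m$, consider the task of computing $F(A_1,\dots,A_m)b$, where $F$ is any uniform limit of noncommutative polynomials. Examples are $e^{A_1+A_2}b$ and $(A_1+A_2)^{-1/2}b$. In high dimension, the optimal trade-off between error and bits is attained by methods in which every message is a linear combination of functions of the sender's matrix, applied to earlier messages and to Gaussian noise (Theorem 2.7). Restricting to linear methods thus loses nothing, not even a constant factor.

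Reductions to Krylov or message passing methods are known for algorithms that are already limited to matrix–vector products [2, 3, 19]. Exact rate regions for interactive computation are known for memoryless sources and coordinatewise functions [17]. Neither setting covers ours.

Several of our tools are borrowed. Adding messages to a protocol to keep its posterior distributions concentrated is an idea of Girish, Sinha, Tal and Wu [6]. The resolvent expansion in Section 3.1 comes from free probability (see Lehner [14], who builds on an argument of Haagerup), and it also underlies vector approximate message passing [23]. Our worst-case method is a randomized Peaceman–Rachford splitting [4, 7, 22], with the classical two-parameter choice [29] when $m=2$, combined with the successive quantizer of [21, 27]. To our knowledge, the reduction of arbitrary oracles to linear methods and the regions and rates (1.3)–(1.5) are new.

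Section 2 proves the reduction. Section 3 applies it to convex optimization and gives the matching method. Section 4 contains concluding remarks.

### Notation, oracle model and terminology

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Relative entropy $\mathrm{KL}$ and mutual information $\mathrm I$ are measured in bits. Constants denoted by $C$ do not depend on $n$.

Oracle $i$ knows the $i$-th summand completely. A *method* has a public random seed. At each step it selects an oracle, using the seed and the previous answers. That oracle returns one bit, which may be any measurable function of its summand, the seed and the previous answers. The method eventually outputs a function $\hat x$ of the seed and the answers. Private randomness can be included in the seed, and computation is unrestricted. We write $B_i$ for the expected number of bits returned by oracle $i$.

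A vector $r$ is *attainable* if, for every $\epsilon>0$, all sufficiently small $\delta$ and all $n\ge n_0(\epsilon,\delta)$, some method satisfies
$$\mathbb E\|\hat x-x^*\|^2\le\delta^2,\qquad B_i\le(r_i+\epsilon)\,n\log_2(1/\delta)\quad\text{for all }i.$$
For a class of problems, these bounds must hold for each member. For a random problem, the expectations include the data.

## 2 Reduction of arbitrary oracles to linear methods

In this section we show that the high-dimensional trade-off between bits and error is described by a variational problem in which $n$ does not appear.

Fix $m\ge2$ and finite sets $\Lambda_i\subset\mathbb R$, each with at least two points. Fix positive rational weights $(p_{i,a})_{a\in\Lambda_i}$ summing to one, and let $n$ run through the integers for which all $np_{i,a}$ are integers. Oracle $i$ holds
$$A_i=\sum_{a\in\Lambda_i}aP_{i,a},\qquad\operatorname{rank}P_{i,a}=np_{i,a},$$
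where the $P_{i,a}$ are the spectral projections. The eigenbases of the $A_i$ are independent and Haar distributed. Put $X_{i,a}:=P_{i,a}-p_{i,a}I$, and fix a public unit vector $b$.

A function $\psi$ on $\Lambda_i$ is *centered* if $\sum_ap_{i,a}\psi(a)=0$. In that case $\psi(A_i)=\sum_a\psi(a)X_{i,a}$. A *word* is a product
$$w=\psi_l(A_{i_l})\cdots\psi_1(A_{i_1})\tag{2.1}$$
of centered factors with $i_{j+1}\ne i_j$. The empty word is $I$.

Choose an orthonormal basis of the centered functions in each $L^2(p_i)$. Every noncommutative polynomial in the $A_i$ has an expansion $F=\sum_w\hat F_ww$ in words built from these bases. The constant term in the expansion of $F^\top F$ is $\|F\|_2^2:=\sum_w\hat F_w^2$. Consequently
$$\|Fb\|^2\to\|F\|_2^2\quad\text{in probability}.\tag{2.2}$$
This is asymptotic freeness [28]. It is also the special case of Lemma 2.3 below with the trivial $\sigma$-field.

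A *target* is a matrix function $F$ of the $A_i$ that can be approximated by polynomials in operator norm, uniformly in $n$ and in the data. By (2.2), the coefficients of the approximating polynomials converge in $\ell^2$. This defines $\hat F_w$ and $\|F\|_2$ for every target.

We now describe the finite-dimensional objects that will replace methods. A *scheme* $S$ consists of an integer $N\ge0$, *owners* $o(1),\dots,o(N)\in\{1,\dots,m\}$, and positive definite matrices $S_{i,a}$ indexed by $0,\dots,N$. With the convention $o(0)=0$, we require
$$\sum_aS_{i,a}=I,\qquad (S_{i,a})_{lj}=p_{i,a}\mathbf 1_{\{l=j\}}\quad\text{whenever }l\le j\text{ and }o(j)\ne i.\tag{2.3}$$
One should think of $S_{i,a}$ as the compression of $P_{i,a}$ to orthonormal vectors $b,u_1,\dots,u_N$, where $u_j$ is sent by oracle $o(j)$.

For centered $\psi$ on $\Lambda_i$ put $\psi[S]:=\sum_a\psi(a)S_{i,a}$. For a word (2.1) put $w[S]:=\psi_l[S]\cdots\psi_1[S]$. Let $e$ be the coordinate vector with index $0$. If $x$ vanishes on the indices owned by $i$, then (2.3) gives
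$$(\psi[S]x)_j=\mathbf 1_{\{o(j)=i\}}\sum_{l<j}\psi[S]_{jl}\,x_l.\tag{2.4}$$
Hence $w[S]e=0$ unless $i_1,\dots,i_l$ is a subsequence of $o(1),\dots,o(N)$. In particular, $F[S]e:=\sum_w\hat F_w\,w[S]e$ is a finite sum.

For positive definite matrices $Z_a$ summing to $I$, define
$$H_i(Z):=-\frac12\sum_ap_{i,a}\log_2\det(Z_a/p_{i,a}).$$
This function is convex and nonnegative, and it vanishes at $Z_a=p_{i,a}I$. The *rates* and the *distortion* of a scheme are
$$R_i(S):=H_i\big((S_{i,a})_a\big),\qquad D_F(S):=\|F\|_2^2-\|F[S]e\|^2.$$

Our first lemma bounds the information needed to move the posterior mean of a matrix.

**Lemma 2.1.** *Let $\nu$ be a law for $A_i$, and let $\mathrm{KL}(\nu)$ be its relative entropy with respect to the prior.*

*(a) We have $\sum_a\|\mathbb E_\nu X_{i,a}\|_F^2\le C\,\mathrm{KL}(\nu)/n$.*

*(b) Fix $s\in\mathbb N$ and $\theta\in(0,1)$. For large $n$ and every $U$ with at most $s$ orthonormal columns,*
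$$\theta n\,H_i\big((U^\top\mathbb E_\nu P_{i,a}U)_a\big)\le\mathrm{KL}(\nu)+C_{s,\theta}\log n.$$

*Proof.* Both parts use the variational inequality $\mathbb E_\nu W\le\mathrm{KL}(\nu)+\log_2\mathbb E\,2^W$.

(a) Let $W$ be a function of a Haar matrix in $SO(n)$ that is $1$-Lipschitz for $\|\cdot\|_F$. The logarithmic Sobolev inequality [18, Ch. 5] gives
$$\mathbb E\exp\big(t(W-\mathbb EW)\big)\le\exp(Ct^2/n),\qquad t\in\mathbb R.\tag{2.5}$$
The function $\langle Z,X_{i,a}\rangle$ has mean zero and is $2\|Z\|_F$-Lipschitz in the eigenbasis. Apply the variational inequality to it with $Z=cn\,\mathbb E_\nu X_{i,a}$ and a small constant $c$.

(b) We may assume that $U$ has $s$ columns, and we drop the index $i$. Under the prior, the matrices $Z_a=U^\top P_aU$ have the matrix Dirichlet law [8, Ch. 6]. Its density is $\prod_a(\det Z_a)^{(np_a-s-1)/2}$ divided by $\prod_a\Gamma_s(np_a/2)/\Gamma_s(n/2)$, where $\Gamma_s$ is the multivariate gamma function. Thus
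$$\mathbb E\,2^{\theta nH(Z)}=\frac{\Gamma_s(n/2)}{\Gamma_s((1-\theta)n/2)}\prod_ap_a^{\theta snp_a/2}\,\frac{\Gamma_s((1-\theta)np_a/2)}{\Gamma_s(np_a/2)}.$$
Since $\ln\Gamma_s(x)=s(x\ln x-x)+\mathcal O(\ln x)$, the right side is $n^{\mathcal O(1)}$. The claim follows from the variational inequality and $H(\mathbb E_\nu Z)\le\mathbb E_\nu H(Z)$. ∎

A $\sigma$-field $\mathcal G$, one for each $n$, is *admissible* if the $A_i$ are conditionally independent given $\mathcal G$ and $\mathrm I(A_i;\mathcal G)=\mathcal O(n)$ for all $i$. It is *stable* if
$$\mathbb E\sup_{\|u\|=\|v\|=1}\operatorname{Var}(u^\top X_{i,a}v\mid\mathcal G)\to0\quad\text{for all }i,a.$$
A bit from oracle $i$ preserves conditional independence and leaves the posterior laws of the other matrices unchanged.

A law $\nu$ for $A_i$ is *concentrated* if, for all $a$ and all unit vectors $u,v$,
$$\nu\big\{u^\top(X_{i,a}-\mathbb E_\nu X_{i,a})v>n^{-1/8}\big\}\le\exp(-\sqrt n).\tag{2.6}$$
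Replacing $u$ by $-u$ gives the same bound for the lower tail. Concentrated posteriors therefore satisfy the stability condition. By (2.5), the prior is concentrated for large $n$.

To *clean* its posterior, oracle $i$ repeats the following step for as long as (2.6) fails. It takes a violating triple $(a,u,v)$ and reveals whether the event in (2.6) has occurred. The triple can be chosen measurably from a countable dense set. Cleaning is used only in the analysis, and the next lemma shows that its cost is negligible.

**Lemma 2.2.** *Start from an admissible $\mathcal G$. Let each oracle $i$ send $B_i=\mathcal O(n)$ bits in expectation and clean its posterior after each of them. Then cleaning terminates almost surely, the resulting $\sigma$-field $\mathcal G'$ is admissible, and*
$$\mathrm I(A_i;\mathcal G')\le\mathrm I(A_i;\mathcal G)+B_i+o(n).$$

*Proof.* Consider a cleaning bit whose event has conditional probability $\pi>\exp(-\sqrt n)$. Its entropy is at most $\pi\log_2(\mathrm e/\pi)\le3\pi\sqrt n$. It moves the posterior mean of $(X_{i,a})_a$ by at least $\pi n^{-1/4}$ in expected squared Frobenius norm.

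The posterior mean is a martingale of squared norm at most $n$. Hence the expected number of cleaning bits is finite, and so is $\mathrm I(A_i;\mathcal G')$. The chain rule, orthogonality of martingale increments and Lemma 2.1(a) give
$$\mathrm I(A_i;\mathcal G')\le\mathrm I(A_i;\mathcal G)+B_i+3n^{3/4}\cdot\frac Cn\,\mathrm I(A_i;\mathcal G').$$
Rearranging proves the claim. ∎

Stability concerns one matrix at a time. Nevertheless it controls every word, including words in which a matrix occurs repeatedly.

**Lemma 2.3.** *Let $\mathcal G$ be admissible and stable. For a word (2.1), put $\bar\psi_j:=\mathbb E[\psi_j(A_{i_j})\mid\mathcal G]$. For all $\mathcal G$-measurable vectors $u,v$ of bounded norm,*
$$u^\top(w-\bar\psi_l\cdots\bar\psi_1)v\to0\quad\text{in probability}.$$

*Proof.* We use induction on $l$, for all such $\mathcal G$ simultaneously. The case $l=1$ is stability.

Let $l\ge2$ and fix $\sigma>0$. Let $\Pi$ be the orthogonal projection onto the span of $u$, $v$ and the eigenvectors of all $\mathbb E[X_{i,a}\mid\mathcal G]$ whose eigenvalues exceed $\sigma$ in absolute value. By Lemma 2.1(a), $\mathbb E\operatorname{rank}\Pi$ is bounded in $n$. The definition of $\Pi$ and stability give
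$$\|\bar\psi_j-\Pi\bar\psi_j\Pi\|\le C\sigma,\qquad \mathbb E\big[\|\Pi(\psi_j(A_{i_j})-\bar\psi_j)\Pi\|_F^2\mid\mathcal G\big]\to0\ \text{ in probability},\tag{2.7}$$
where $C$ does not depend on $\sigma$.

Let oracle $i_1$ announce a point $v'$ of a fixed net with $\|v'-\psi_1(A_{i_1})v\|\le\sigma$, cleaning after each bit. This takes $\mathcal O(n)$ ordinary bits, so the resulting $\mathcal G'$ is admissible and stable. Denote the new posterior means by $\bar\psi_j'$. The induction hypothesis gives
$$u^\top wv=u^\top\bar\psi_l'\cdots\bar\psi_2'v'+\mathcal O(\sigma)+o_P(1).$$

If $i_j\ne i_1$, then $\bar\psi_j'=\bar\psi_j$, and we replace this factor by $\Pi\bar\psi_j\Pi$ at a cost $\mathcal O(\sigma)$. Adjacent indices differ and $u=\Pi u$. Therefore every remaining factor $\bar\psi_j'$ now stands between two copies of $\Pi$, and $v'$ is preceded by $\Pi$.

By (2.7) and the conditional Jensen inequality, $\Pi\bar\psi_j'\Pi=\Pi\bar\psi_j\Pi+o_P(1)$. Likewise $\Pi v'=\Pi\bar\psi_1\Pi v+\mathcal O(\sigma)+o_P(1)$. Removing the projections again by (2.7), we obtain
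$$u^\top wv=u^\top\bar\psi_l\cdots\bar\psi_1v+\mathcal O(\sigma)+o_P(1).$$
Since $\sigma$ is arbitrary, the lemma follows. ∎

We can now realize every scheme by a linear method. For $j\ge1$ and $i=o(j)$, write the block of $S_{i,a}$ with indices $0,\dots,j$ as
$$\begin{pmatrix}S_a'&v_a\\v_a^\top&d_a\end{pmatrix},\qquad s_a:=d_a-v_a^\top(S_a')^{-1}v_a>0.\tag{2.8}$$
Here $\sum_av_a=0$ and $\sum_ad_a=1$. Factoring the determinants into Schur complements gives
$$R_i(S)=\sum_{j:\,o(j)=i}\Delta_j,\qquad\Delta_j:=-\frac12\sum_ap_{i,a}\log_2(s_a/p_{i,a}).\tag{2.9}$$

The *linear method* of $S$ starts from $u_0=b$. With $U_{j-1}=(u_0,\dots,u_{j-1})$, oracle $i=o(j)$ sends
$$u_j=\sum_aP_{i,a}\Big(U_{j-1}(S_a')^{-1}v_a+\sqrt{s_a/p_{i,a}}\;\xi_j\Big),\tag{2.10}$$
where the $\xi_j\sim\mathcal N(0,I/n)$ are independent. The output is $U_NF[S]e$.

**Proposition 2.4.** *Let $S$ be a scheme, $F$ a target and $\epsilon>0$. For large $n$, the linear method of $S$ can be simulated with $B_i\le n(R_i(S)+\epsilon)$ and $\mathbb E\|\hat x-Fb\|^2\le D_F(S)+\epsilon$.*

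*Proof.* By approximation we may assume that $F$ is a polynomial. We first analyze the exact recursion (2.10). Put $\mathcal G_j=\sigma(u_1,\dots,u_j)$.

The conditional density of $u_j$ depends on the data only through the matrices $U_j^\top P_{o(j),a}U_j$. Hence, given $\mathcal G_j$, the $A_i$ are independent. Moreover, the law of each $A_i$ is invariant under conjugation by the rotations fixing $u_0,\dots,u_j$.

We claim that $U_j^\top P_{i,a}U_j$ converges in probability to the corresponding leading block of $S_{i,a}$. This holds for $j=0$. In the induction step, for $i=o(j)$ it follows from (2.8), (2.10) and the law of large numbers. Summing over $a$ gives $U_{j-1}^\top u_j\to0$ and $\|u_j\|\to1$.

Now let $i\ne o(j)$. Given $\mathcal G_{j-1}$, the vector $u_j$ is independent of $A_i$, and its component orthogonal to $u_0,\dots,u_{j-1}$ has a uniformly random direction. Thus $U_{j-1}^\top P_{i,a}u_j\to0$ and $u_j^\top P_{i,a}u_j\to p_{i,a}$, as (2.3) requires.

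The base-two log-likelihood ratio of (2.10) with respect to $\mathcal N(0,I/n)$ is
$$n\Delta_j+\frac n{2\ln2}\big(\|u_j\|^2-\|\xi_j\|^2\big)=n\big(\Delta_j+o_P(1)\big).\tag{2.11}$$
Its expectation is $\mathcal O(n)$, so $\mathcal G_N$ is admissible.

Let $U=U_N(U_N^\top U_N)^{-1/2}$ and $\Pi=UU^\top$. Conjugate $X_{i,a}$ by a Haar rotation that fixes the range of $\Pi$ pointwise. The result has mean $\Pi X_{i,a}\Pi+\mathcal O(1/n)$. By (2.5), its bilinear forms on unit vectors have variance $\mathcal O(1/n)$. Invariance and the claim above therefore show that $\mathcal G_N$ is stable and that
$$\big\|\mathbb E[X_{i,a}\mid\mathcal G_N]-U(S_{i,a}-p_{i,a}I)U^\top\big\|\to0\quad\text{in probability}.$$
Lemma 2.3 gives $U^\top Fb\to F[S]e$. Together with (2.2), this yields $\|U_NF[S]e-Fb\|^2\to D_F(S)$ in probability.

It remains to transmit $u_j$ with finitely many bits. We use rejection sampling, as in [9]. Put $\ell=n(\Delta_j+\epsilon')$ and draw $\lceil n2^\ell\rceil$ public samples from $\mathcal N(0,I/n)$. The oracle accepts each sample with probability $\min\{1,2^{-\ell}\times\text{likelihood ratio}\}$. It sends the first accepted index, or a default index if there is none.

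Let $q$ be the conditional probability that (2.11) exceeds $\ell$. The selected sample is within total variation distance $q+\exp(-n(1-q))$ of (2.10), and $\mathbb Eq\to0$. Hence the simulation can be coupled to agree with (2.10) with probability $1-o(1)$.

Finally, project the output onto a fixed ball that always contains $Fb$. This does not increase the error and makes it bounded. Taking $\epsilon'$ small proves the proposition. ∎

In particular $D_F(S)\ge0$. Thus $\sqrt{D_F(S)}$ is a seminorm in $F$, and it is bounded by $\|F\|_2$ for every $S$.

We turn to the converse. Once a posterior is concentrated, almost nothing more can be learned about $u^\top A_iv$ for vectors $u,v$ that are already public. New information must therefore involve new directions. The next lemma turns this observation into the zero pattern (2.3).

Consider a method with $B_i=\mathcal O(n)$ that stops after at most $T=n^2$ bits, padded by empty steps. Let the speaker clean after each bit; the method itself ignores the extra answers. Let $\mathcal F_t$ contain the seed and everything revealed by the end of step $t$. Put
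$$X^{(t)}_{i,a}:=\mathbb E[X_{i,a}\mid\mathcal F_t],\qquad|X^{(t)}|^2:=\sum_{i,a}\|X^{(t)}_{i,a}\|_F^2.$$
Lemmas 2.1 and 2.2 give $\mathbb E|X^{(T)}|^2=\mathcal O(1)$. Given owners, call an entry $(l,j)$ *forbidden for $i$* if $o(\max\{l,j\})\ne i$.

**Lemma 2.5.** *For every $\epsilon>0$ there is $Q$, and for every small $\eta>0$ there is then $s$, such that the following holds for large $n$ with probability at least $1-3\epsilon$. We have $|X^{(T)}|\le Q$. Moreover, there are $\mathcal F_T$-measurable owners and orthonormal columns $U=(b,u_1,\dots,u_N)$, with $N<s$, such that for all $i,a$:*

*(a) $\|X^{(T)}_{i,a}-UU^\top X^{(T)}_{i,a}UU^\top\|\le2\eta$;*

*(b) the part of $U^\top X^{(T)}_{i,a}U$ that is forbidden for $i$ has operator norm at most $C\eta$, where $C$ does not depend on $\epsilon$ or $\eta$.*

*Proof.* **Step 1: dividing time.** By Doob's inequality, choose $Q$ so that $\max_t|X^{(t)}|\le Q$ with probability at least $1-\epsilon$.

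Let $\tau_0=0$, and let $\tau_{k+1}$ be the first $t>\tau_k$ with $|X^{(t)}-X^{(\tau_k)}|>\eta$. The expected number of these stopping times in $[1,T]$ is at most $\mathbb E|X^{(T)}|^2/\eta^2$. Cut time at $\tau_k-1$ and $\tau_k$ for each of them, obtaining $0=t_0\le t_1\le\dots\le t_J=T$. With probability at least $1-\epsilon$, the number $J$ is at most a constant $J_0$.

Every window $[t_{j-1},t_j]$ is of one of two kinds. In a *single* window only one oracle speaks. In a *small* window $|X^{(t_j)}-X^{(t_{j-1})}|\le\eta$.

**Step 2: the subspaces.** Put $\sigma=(\eta/J_0)^2$ and $\mathcal K_0=\operatorname{span}\{b\}$. Let $\mathcal K_j$ be spanned by

- $\mathcal K_{j-1}$,
- all $X^{(t_j)}_{i,a}\mathcal K_{j-1}$, and
- the eigenvectors of all $X^{(t_j)}_{i,a}$ whose eigenvalues exceed $\sigma$ in absolute value.

Let $\Pi_j$ be the orthogonal projection onto $\mathcal K_j$. On the events of Step 1, $\dim\mathcal K_J$ is at most a constant $s$. Also
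$$\|(I-\Pi_j)X^{(t_j)}_{i,a}\|\le\sigma,\tag{2.12}$$
including for $j=0$, since $X^{(0)}=0$. The columns of $U$ will be a basis of $\mathcal K_J$, so (a) follows.

**Step 3: known blocks stay fixed.** We claim that, with probability $1-o(1)$, for all $j$, all $t\ge t_j$ and all $i\ne i'$,
$$\Pi_j\big(X^{(t)}_{i,a}-X^{(t_j)}_{i,a}\big)\Pi_j=o(1),\tag{2.13}$$
$$\Pi_j\big(X^{(t)}_{i,a}X^{(t)}_{i',a'}-X^{(t_j)}_{i,a}X^{(t_j)}_{i',a'}\big)\Pi_j=o(1).\tag{2.14}$$

First fix deterministic times $t_1\le\dots\le t_j\le t$. Then $\mathcal K_j$ is $\mathcal F_{t_j}$-measurable, and we only need the case $\dim\mathcal K_j\le s$. Let $u,v$ belong to an orthonormal basis of it. Write $X=X_{i,a}$ and $X'=X_{i',a'}$, and use bars for means at time $t_j$. We have
$$u^\top(XX'-\bar X\bar X')v=u^\top(X-\bar X)(X'v)+(\bar Xu)^\top(X'-\bar X')v.$$
By (2.6) and conditional independence, both this quantity and $u^\top(X-\bar X)v$ are at most $2n^{-1/8}$ in absolute value, outside an event of probability $C\exp(-\sqrt n)$.

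By Markov's inequality, that event has $\mathcal F_t$-conditional probability at most $n^{-1/8}$, except with probability $Cn^{1/8}\exp(-\sqrt n)$. Take expectations given $\mathcal F_t$, using $\mathbb E[XX'\mid\mathcal F_t]=X^{(t)}_{i,a}X^{(t)}_{i',a'}$. This gives (2.13) and (2.14) with error $Csn^{-1/8}$.

There are only polynomially many choices of at most $J_0+1$ times. A union bound therefore proves the claim for the random times as well.

**Step 4: assigning owners.** Let $\mathcal L_j=\mathcal K_j\ominus\mathcal K_{j-1}$. We list bases of $\mathcal L_1,\dots,\mathcal L_J$ in this order. By (2.13), the block $\mathcal L_j\times\mathcal K_j$ of $X^{(T)}_{i,a}$ agrees with that of $X^{(t_j)}_{i,a}$ up to $o(1)$.

For a single window, give all of $\mathcal L_j$ to the speaker. The mean of any other oracle has not changed during the window. By (2.12) at time $t_{j-1}$, its block has norm at most $\sigma+o(1)$.

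For a small window, (2.12) shows that every diagonal block $\mathcal L_j\times\mathcal L_j$ has norm at most $\eta+\sigma+o(1)$. The off-diagonal blocks at time $t_j$ are
$$Y_{i,a}:=(I-\Pi_{j-1})X^{(t_j)}_{i,a}\Pi_{j-1},$$
whose ranges lie in $\mathcal L_j$ by construction. For $i\ne i'$, relations (2.13) and (2.14) give
$$Y_{i,a}^\top Y_{i',a'}=\Pi_{j-1}X^{(t_{j-1})}_{i,a}(I-\Pi_{j-1})X^{(t_{j-1})}_{i',a'}\Pi_{j-1}+o(1).$$
By (2.12), this has norm at most $\sigma^2+o(1)$.

Let $Y_i$ be the block row $(Y_{i,a})_a$. Let $V_i$ contain its left singular vectors with singular values above $\sqrt\sigma$. Then $\|V_i^\top V_{i'}\|\le C\sigma$ for $i\ne i'$. For $V=(V_1,\dots,V_m)$, the matrix $V(V^\top V)^{-1/2}$ has orthonormal columns and lies within $C\sigma$ of $V$.

Its $m$ column blocks span orthogonal subspaces $\mathcal L_{j,1},\dots,\mathcal L_{j,m}$ of $\mathcal L_j$. Add the rest of $\mathcal L_j$ to $\mathcal L_{j,1}$, list these subspaces in order, and give $\mathcal L_{j,i}$ to oracle $i$. The rows of $Y_{i,a}$ outside $\mathcal L_{j,i}$ then form a matrix of norm at most $C\sqrt\sigma$.

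**Step 5: adding the errors.** The forbidden part of each diagonal block consists of at most $m^2$ sub-blocks, so it has norm at most $C\eta$. Different diagonal blocks act on orthogonal subspaces, so together they also have norm at most $C\eta$. The forbidden off-diagonal parts have total norm at most $CJ_0\sqrt\sigma+o(1)=C\eta+o(1)$. The entry $(0,0)$ is $o(1)$ by (2.13). This proves (b). ∎

**Proposition 2.6.** *Let $F$ be a target, and consider methods with $B_i=\mathcal O(n)$. For every $\epsilon>0$ and all large $n$, there is a random scheme $S$ with*
$$\mathbb ER_i(S)\le B_i/n+\epsilon\quad\text{for all }i,\qquad\mathbb ED_F(S)\le\mathbb E\|\hat x-Fb\|^2+\epsilon.$$
*If $m=2$ and the answers of oracle $1$ always form at most $k$ uninterrupted runs, with $k$ fixed, then the indices that it owns in $S$ can be taken to form at most $k$ runs.*

*Proof.* It suffices to obtain errors $C\epsilon$ for small $\epsilon$. We may assume that the mean squared error is at most $\|F\|_2^2$, since otherwise the scheme with $N=0$ works. By the seminorm bound after Proposition 2.4, we may then assume that $F$ is a polynomial. Stopping after $n^2$ bits, with output $0$ if the method has not finished, adds $\mathcal O(1/n)$ to the error.

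Apply Lemma 2.5 with $\eta=\epsilon^2/(1+Q^2)$. Outside its event, use the scheme with $N=0$. On its event, let $Z_{i,a}=U^\top X^{(T)}_{i,a}U$. Obtain $Z'_{i,a}$ by setting the forbidden entries to zero, and define
$$S_{i,a}:=p_{i,a}I+(1-\epsilon)Z'_{i,a}.$$
We have $Z_{i,a}\succeq-p_{i,a}I$ and $\|Z_{i,a}-Z'_{i,a}\|\le C\eta$. So every matrix on the segment between $(1-\epsilon)Z_{i,a}$ and $(1-\epsilon)Z'_{i,a}$ dominates $-(1-\epsilon/2)p_{i,a}I$. Also $\sum_aZ'_{i,a}=0$. Hence $S$ is a scheme.

To bound its rates, fix $i$ and drop it from the notation. If $\sum_aZ_a=0$, then
$$2\ln2\cdot H\big((p_aI+Z_a)_a\big)=\sum_a\Big(\frac{\|Z_a\|_F^2}{2p_a}+p_a\operatorname{tr}\varphi(Z_a/p_a)\Big),\qquad\varphi(x):=x-\frac{x^2}2-\ln(1+x).$$
Setting entries to zero does not increase the Frobenius term. Since $\varphi'(x)=-x^2/(1+x)$, the derivative of the trace term along the segment is at most $CQ^2\eta/\epsilon\le C\epsilon$ in absolute value.

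Convexity of $H$ and Lemma 2.1(b) now give
$$R_i(S)\le(1-\epsilon)H\big((p_aI+Z_a)_a\big)+C\epsilon\le\mathrm{KL}(\nu)/n+C\epsilon+o(1),$$
where $\nu$ is the final posterior of $A_i$. The lemma applies because $U$ is fixed once $\mathcal F_T$ is given. By Lemma 2.2, $\mathbb E\,\mathrm{KL}(\nu)\le B_i+o(n)$.

To bound the distortion, let $\bar F$ be obtained from the expansion of $F$ by replacing each $X_{i,a}$ with $X^{(T)}_{i,a}$. Apply Lemma 2.3 with $v=b$ and with $u$ the unit vector along $\mathbb E[Fb\mid\mathcal F_T]-\bar Fb$. All quantities are bounded, so
$$\mathbb E\big\|\mathbb E[Fb\mid\mathcal F_T]-\bar Fb\big\|\to0.$$
On the event of Lemma 2.5, parts (a) and (b) give $\|\bar Fb-UF[S]e\|\le C\epsilon$. The conditional mean minimizes the mean squared error. Therefore, by (2.2),
$$\mathbb E\|\hat x-Fb\|^2\ge\mathbb E\|Fb\|^2-\mathbb E\big\|\mathbb E[Fb\mid\mathcal F_T]\big\|^2\ge\mathbb ED_F(S)-C\epsilon-o(1).$$

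For the last assertion, use the at most $2k+1$ runs of the two oracles as the windows in Lemma 2.5. They are all single windows, so the owners appear in the order of the speakers. ∎

We are now ready to state the main result of this section.

**Theorem 2.7.** *In the random model of this section, for every target $F$ and all prices $\lambda_1,\dots,\lambda_m>0$,*
$$\lim_{n\to\infty}\ \inf_{\text{methods}}\Big\{\mathbb E\|\hat x-Fb\|^2+\sum_i\lambda_i\frac{B_i}n\Big\}=\inf_{\text{schemes }S}\Big\{D_F(S)+\sum_i\lambda_iR_i(S)\Big\}.$$
*This value is approached by the linear methods (2.10).*

*Proof.* Proposition 2.4 bounds the upper limit. The output $\hat x=0$ has bounded cost, so nearly optimal methods have $B_i=\mathcal O(n)$. Proposition 2.6 then bounds the lower limit. ∎

Methods can be mixed at random, so the set of achievable errors and expected bit counts is convex. Theorem 2.7 identifies its supporting hyperplanes with positive prices, and hence the whole limiting trade-off.

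## 3 Application to composite convex optimization

In Section 3.1 we solve the variational problem of Theorem 2.7 for quadratic minimization. In Sections 3.2 and 3.3 we show that the hardest spectra give the exact worst case over general convex functions.

### 3.1 Quadratic problems with prescribed spectra

Assume that all $\Lambda_i\subset[0,\infty)$ and that $\min\Lambda_1>0$. The minimizer of $\frac12\sum_ix^\top A_ix-b^\top x$ is $x^*=Fb$, where $F=(\sum_iA_i)^{-1}$. The spectrum of the sum stays in a compact subinterval of $(0,\infty)$, so $F$ is a target. We first compute its expansion in words.

**Lemma 3.1.** *There are unique $g>0$ and $\omega_i>-\min\Lambda_i$ such that $\sum_i\omega_i=(m-1)g$ and the functions*
$$C_i(a):=\frac g{a+\omega_i}-1$$
*are centered. Put*
$$c_i:=\sum_ap_{i,a}C_i(a)^2,\qquad\gamma_i:=\frac{c_i}{1+c_i},\qquad\Gamma:=\sum_i\gamma_i.$$
*Then $\Gamma<1$, and the following expansion converges in $\|\cdot\|_2$:*
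$$gF=I+\sum_{l\ge1}\ \sum_{\substack{i_1,\dots,i_l\\ i_{j+1}\ne i_j}}C_{i_l}(A_{i_l})\cdots C_{i_1}(A_{i_1}),\qquad\|gF\|_2^2=\frac1{1-\Gamma}.\tag{3.1}$$

*Proof.* For each $g>0$, the centering condition determines $\omega_i(g)$. Differentiating it gives $\omega_i'(g)=1/(1+c_i)=1-\gamma_i$. The function
$$m-\frac1g\sum_i\omega_i(g)=\sum_{i,a}p_{i,a}\frac a{a+\omega_i(g)}$$
decreases from $\infty$ to $0$ with negative derivative, so it equals $1$ at exactly one point. Its derivative there is $-(1-\Gamma)/g$. Hence $\Gamma<1$.

Let $Y_i^k$ be the sum of the words in (3.1) that have length at most $k$ and leftmost index $i$. Then
$$Y_i^{k+1}=C_i(A_i)\Big(I+\sum_{j\ne i}Y_j^k\Big),\qquad\|Y_i^{k+1}\|_2^2=c_i\Big(1+\sum_{j\ne i}\|Y_j^k\|_2^2\Big).$$
The second recursion increases from $0$ to its unique fixed point, which is $\gamma_i/(1-\Gamma)$.

Put $F_k=(I+\sum_jY_j^k)/g$. Since $(A_i+\omega_iI)(I+C_i(A_i))=gI$, we have
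$$(A_i+\omega_iI)F_k=I+\sum_{j\ne i}Y_j^k-\frac1g(A_i+\omega_iI)(Y_i^{k+1}-Y_i^k).$$
Summing over $i$ and using $\sum_i\omega_i=(m-1)g$ gives
$$\Big(\sum_iA_i\Big)F_k-I=-\frac1g\sum_i(A_i+\omega_iI)(Y_i^{k+1}-Y_i^k).$$
As $F$ is bounded and $\|Y_i^{k+1}-Y_i^k\|_2\to0$, relation (2.2) gives $\|F_k-F\|_2\to0$. ∎

By (2.4) and (3.1), the vector $\zeta:=gF[S]e$ of a scheme satisfies
$$\zeta_0=1,\qquad\zeta_j=\sum_{l<j,\ o(l)\ne o(j)}C_{o(j)}[S]_{jl}\,\zeta_l.$$
After $t$ steps of the scheme, define
$$E_i:=\frac{\gamma_i}{1-\Gamma}-\sum_{j\le t,\ o(j)=i}\zeta_j^2,\qquad E:=\sum_iE_i,\qquad\Psi_i:=E_i-c_i\sum_{j\ne i}E_j.\tag{3.2}$$
Initially $\Psi_i=c_i>0$ and $E=\Gamma/(1-\Gamma)$. At the end, $D_F(S)=E/g^2$. The next lemma shows that the $m$ numbers $E_i$ determine the least cost of every step.

**Lemma 3.2.** *Let $i=o(j)$, and let $\Psi_i>0$ be the value before step $j$. Then $\zeta_j^2<\Psi_i$ and*
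$$\Delta_j\ge\frac12\log_2\frac{\Psi_i}{\Psi_i-\zeta_j^2}.$$
*Conversely, for any $i$ and any $t\in(0,1)$, a scheme can be extended by one index owned by $i$, with $\zeta_j^2=t\Psi_i$ and with equality above.*

*Proof.* Use the notation (2.8). Split $(\zeta_0,\dots,\zeta_{j-1})=x+y$, where $y$ is the part on the indices owned by $i$. By (2.3) and (2.4),
$$y=\sum_aC_i(a)S_a'x,\qquad x^\top S_a'x=p_{i,a}\|x\|^2.$$
Put $x_a=C_i(a)x-y$. Then
$$\sum_aS_a'x_a=0,\qquad\sum_ax_a^\top S_a'x_a=c_i\|x\|^2-\|y\|^2=\Psi_i.$$
Since $\sum_av_a=0$, we have $\zeta_j=\sum_av_a^\top x_a$. The Cauchy–Schwarz inequality gives
$$\zeta_j^2\le\Psi_i\sum_av_a^\top(S_a')^{-1}v_a=\Psi_i\Big(1-\sum_as_a\Big).$$
Jensen's inequality in (2.9) gives $\Delta_j\ge-\frac12\log_2\sum_as_a$. This proves the first assertion.

For the second, take $v_a=\sqrt{t/\Psi_i}\,S_a'x_a$ and $s_a=(1-t)p_{i,a}$. Then $\sum_av_a=0$ and $\sum_ad_a=1$, and both inequalities are equalities. Extend the matrices of the other oracles as (2.3) prescribes. ∎

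**Theorem 3.3.** *For the random quadratic problem above, the attainable rates are exactly the vectors $r\in(1,\infty)^m$ that satisfy (1.5), with $c_i$ as in Lemma 3.1.*

*Proof.* The region (1.5) can be rewritten as
$$\mathcal R=\Big\{r:\ r_i>1-\gamma_i,\quad\sum_i\frac{\gamma_i(1-\gamma_i)}{r_i-1+\gamma_i}\le1-\Gamma\Big\}.$$
It is closed, convex and closed under increasing any coordinate. By the Cauchy–Schwarz inequality, for positive prices $\lambda$,
$$\min_{r\in\mathcal R}\sum_i\lambda_ir_i=\varrho(\lambda):=\sum_i\lambda_i(1-\gamma_i)+\frac{\big(\sum_i\sqrt{\lambda_i\gamma_i(1-\gamma_i)}\big)^2}{1-\Gamma}.$$

A scheme defines a staircase path $(E_1,\dots,E_m)$ that lowers one coordinate at a time. A step of oracle $i$ lowers $\Psi_i$ by $\zeta_j^2$ and does not lower the other $\Psi$'s. By Lemma 3.2, the path stays in the convex cone where all $\Psi_i>0$, and
$$2\ln2\cdot R_i(S)\ge\int\frac{-dE_i}{\Psi_i}.\tag{3.3}$$
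Conversely, every such staircase in the cone is realized by a scheme with equality. From (3.2),
$$E_i=(1-\gamma_i)\Psi_i+\gamma_iE,\qquad\sum_i(1-\gamma_i)\Psi_i=(1-\Gamma)E.\tag{3.4}$$

*Necessity.* Substituting the first identity of (3.4) into (3.3) gives
$$2\ln2\cdot R_i(S)\ge(1-\gamma_i)\ln\frac{c_i}{\Psi_i^{\rm end}}+\gamma_i\int\frac{-dE}{\Psi_i}.$$
The second identity gives $\Psi_i\le CE$. With the Cauchy–Schwarz inequality, it also gives
$$\sum_i\frac{\lambda_i\gamma_i}{\Psi_i}\ge\frac{\big(\sum_i\sqrt{\lambda_i\gamma_i(1-\gamma_i)}\big)^2}{(1-\Gamma)E}.$$
Hence every scheme satisfies
$$\sum_i\lambda_iR_i(S)\ge\frac{\varrho(\lambda)}2\log_2\frac1{D_F(S)}-C.$$
The right side is convex and decreasing in $D_F(S)$. By Proposition 2.6 and Jensen's inequality, methods with error at most $\delta^2$ satisfy
$$\liminf_{n\to\infty}\sum_i\lambda_iB_i/n\ge\varrho(\lambda)\log_2(1/\delta)-C,$$
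where $C$ does not depend on $\delta$. An attainable $r$ therefore has $\sum_i\lambda_ir_i\ge\varrho(\lambda)$ for all positive $\lambda$. Thus $r\in\mathcal R$.

*Sufficiency.* Every point of $\mathcal R$ dominates a point of the form
$$r_i=1-\gamma_i+\frac{\gamma_i(1-\gamma_i)}{(1-\Gamma)\pi_i},\qquad\pi_i>0,\quad\sum_i\pi_i=1.$$
Consider the ray on which $(1-\gamma_i)\Psi_i=\pi_i(1-\Gamma)E$. By (3.4), $E_i/\Psi_i=r_i$ on this ray.

Move along a segment from the initial point to a coordinatewise smaller point of the ray. Then follow the ray until $E/g^2=\delta^2/2$. The integral in (3.3) along this path is $2r_i\ln(1/\delta)+\mathcal O(1)$. Approximate the path by a staircase and apply Proposition 2.4. ∎

For $m=2$, condition (1.5) reads $(1-1/r_1)(1-1/r_2)\ge c_1c_2$.

### 3.2 Strongly convex composite problems

We next give a method for minimizing $\sum_if_i$ that needs neither quadratic nor random data. For parameters $\omega_i>0$ and $g=\sum_i\omega_i/(m-1)$, define
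$$T_i(s):=g\,(\partial f_i+\omega_iI)^{-1}(s)-s.$$
Evaluating $T_i$ takes one proximal step for $f_i$.

Let $f_i'(x^*)$ be subgradients at the minimizer that sum to zero, and put $y_i^*=(g-\omega_i)x^*-f_i'(x^*)$. Then
$$\sum_iy_i^*=gx^*,\qquad y_i^*=T_i\Big(\sum_{j\ne i}y_j^*\Big).$$

Let $\chi$ be the expected maximum of the first coordinates of $n$ independent uniform unit vectors in $\mathbb R^n$. The usual asymptotics for Gaussian maxima give $\chi^2=(2+o(1))\ln n/n$. Given $r\in[1,\infty)^m$ and $\epsilon\in(0,1/2)$, set
$$|r|=\sum_ir_i,\qquad J=\lceil\epsilon/\chi^2\rceil,\qquad\theta=1-(1-\chi^2)^J,\qquad\eta_k^2=\Big(1-\frac{(1-\epsilon)\theta}{|r|}\Big)^k.$$

> **Algorithm 1 (quantized splitting).**
>
> Set $y_1=\dots=y_m=0$. For $k=0,\dots,N-1$:
>
> 1. Draw $i$ with probability $r_i/|r|$. Oracle $i$ computes $z=T_i(\sum_{j\ne i}y_j)$.
> 2. Repeat the following $J$ times.
>    - Draw $n$ public independent uniform unit vectors.
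>    - Oracle $i$ sends the index of the vector $\xi$ that maximizes $\langle\xi,z-y_i\rangle$.
>    - It also sends an unbiased random rounding $\ell$ of $\|z-y_i\|/\eta_k$ to an adjacent integer, using $\mathcal O(\log(\ell+2))$ bits.
>    - Set $y_i\leftarrow y_i+\chi\eta_k\ell\,\xi$.
>
> Output $\hat x=\sum_iy_i/g$.

Write $y^{(i)}$ for $y$ with $y_i$ replaced by $T_i(\sum_{j\ne i}y_j)$.

**Proposition 3.4.** *Consider a class of problems on which the $\|y_i^*\|$ are uniformly bounded. Suppose that, for a fixed positive definite $m\times m$ matrix $W$, the function $V(y)=\sum_{i,j}W_{ij}\langle y_i-y_i^*,y_j-y_j^*\rangle$ satisfies*
$$\sum_ir_i\big(V(y^{(i)})-V(y)\big)\le-V(y)\quad\text{for all }y.\tag{3.5}$$
*Then there are $C_\epsilon$ and $n_0$ such that, for all $n\ge n_0$ and $\delta\in(0,1)$, Algorithm 1 with $N=\mathcal O(\epsilon^{-1}|r|\log(C_\epsilon/\delta))$ achieves*
$$\mathbb E\|\hat x-x^*\|^2\le\delta^2,\qquad B_i\le(1-\epsilon)^{-3}r_i\,n\log_2(C_\epsilon/\delta).$$
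*In particular, $r$ is attainable.*

*Proof.* Consider one inner step. Let $d=z-y_i$, and let $q$ be the increment of $y_i$. Rotational symmetry gives
$$\mathbb Eq=\chi^2d,\qquad\mathbb E\|q\|^2\le\chi^2(\|d\|^2+\eta_k^2).$$
As $V$ is quadratic, its expectation after this step is at most
$$(1-\chi^2)V(y)+\chi^2\big(V(y^{(i)})+W_{ii}\eta_k^2\big).$$
The point $y^{(i)}$ does not change during the inner loop. After $J$ steps, the same bound therefore holds with $\theta$ in place of $\chi^2$.

Let $V_k$ be the value of $V$ after $k$ outer iterations. Averaging over $i$ and using (3.5) gives
$$\mathbb EV_{k+1}\le(1-\theta/|r|)\,\mathbb EV_k+C\theta\eta_k^2.$$
By induction, $\mathbb EV_k\le C_\epsilon\eta_k^2$. After enlarging $C_\epsilon$, the error bound holds for
$$N=\Big\lceil\frac{2|r|\ln(C_\epsilon/\delta)}{(1-\epsilon)\theta}\Big\rceil.$$

By (3.5), $V(y^{(i)})\le|r|V(y)$. Hence $\mathbb E\|d\|^2=\mathcal O_\epsilon(\eta_k^2)$ at the start of the inner loop. This bound persists, because $\mathbb E\|d-q\|^2\le(1-\chi^2)\|d\|^2+\chi^2\eta_k^2$.

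Each inner step thus costs $\log_2n+\mathcal O_\epsilon(1)$ bits in expectation. Each outer iteration costs $(1+o(1))\epsilon n/(2\ln2)$ bits. Oracle $i$ performs $Nr_i/|r|$ outer iterations in expectation, and $\theta\ge1-\exp(-\epsilon)\ge\epsilon(1-\epsilon)$. The bound on $B_i$ follows. ∎

**Theorem 3.5.** *Let $0<\mu<L$ and $0<M\le\infty$. Consider all problems (1.1) with $\|x^*\|\le1$ and $\|\nabla f(x^*)\|\le2L$. The pair $(r_f,r_h)$ is attainable if and only if $r_f,r_h>1$ and (1.3) holds.*

*Proof.* Let $f_1=f$ and $f_2=h$. Define
$$\sigma=\sqrt{\Big(\frac1\mu+\frac1M\Big)\Big(\frac1L+\frac1M\Big)},\qquad\frac1{\omega_1}=\sigma+\frac1M,\qquad\frac1{\omega_2}=\sigma-\frac1M.$$
Put $\rho_1=\rho\,\omega_2/\omega_1$ and $\rho_2=\omega_1/\omega_2$, so that $\rho_1\rho_2=\rho$. For $a>0$,
$$\frac{\omega_2-a}{\omega_1+a}=\frac{\omega_2}{\omega_1}\cdot\frac{1/a+1/M-\sigma}{1/a+1/M+\sigma}.$$
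It follows that
$$\frac{\omega_2-\mu}{\omega_1+\mu}=\frac{L-\omega_2}{\omega_1+L}=\rho_1<1,\qquad1-\rho_2=\frac{2\omega_1}M.\tag{3.6}$$

*Sufficiency.* Consider two evaluations of $T_1$. Let $u$ be the difference of the proximal points, and let $v$ be the difference of the gradients there. The inputs differ by $\omega_1u+v$ and the outputs by $\omega_2u-v$. By (3.6) and the standard inequality for smooth strongly convex functions,
$$\rho_1^2\|\omega_1u+v\|^2-\|\omega_2u-v\|^2=(1-\rho_1^2)\langle v-\mu u,Lu-v\rangle\ge0.$$
The same computation for $T_2$, valid also for $M=\infty$, gives
$$\rho_2^2\|\omega_2u+v\|^2-\|\omega_1u-v\|^2=2\omega_1(1+\rho_2)\langle v,u-v/M\rangle\ge0.$$
Hence $T_i$ is $\rho_i$-Lipschitz.

Take $W=\operatorname{diag}(r_h\rho_2^2,\ r_f-1)$. The left side of (3.5) is then at most
$$-r_h\rho_2^2\|y_1-y_1^*\|^2+\big(r_fr_h\rho^2-r_h(r_f-1)\big)\|y_2-y_2^*\|^2.$$
By (1.3), this is at most $-V(y)$. Proposition 3.4 applies.

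*Necessity.* First let $M<\infty$. Take $\Lambda_1=\{\mu,L\}$ and $\Lambda_2=\{0,M\}$, with all weights equal to $1/2$, and set
$$f(x)=\tfrac12x^\top A_1x,\qquad h(x)=\tfrac12x^\top A_2x-\mu b^\top x.\tag{3.7}$$
Then $x^*=\mu Fb$, so these problems belong to the class.

Let $g=\omega_1+\omega_2$. By (3.6), the function $C_i$ of Lemma 3.1 takes the values $\pm\rho_i$ on $\Lambda_i$, so it is centered. Thus $\omega_1,\omega_2$ are the parameters of that lemma, and $c_1c_2=\rho^2$. Theorem 3.3 now gives $r_f,r_h>1$ and (1.3).

The class with $M=\infty$ contains every class with finite $M$. That case follows by letting $M\to\infty$. ∎

For finite $M$, the gap $\phi(\hat x)-\phi(x^*)$ is within constant factors of $\|\hat x-x^*\|^2$. The same region therefore applies to an expected gap $\varepsilon$, with $\frac12\log_2(1/\varepsilon)$ in place of $\log_2(1/\delta)$.

The function $h$ in (3.7) has the bilinear saddle point form if $Y$ may be unbounded. Hence, with no bound on $K$ or $Y$, and with one oracle holding $(K,J,Y)$, the saddle point problem has the region (1.3) with $\kappa=L/\mu$.

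The reduction also bounds the number of calls. A *call* to the oracle of $f$ is an uninterrupted run of its answers, of any length.

**Corollary 3.6.** *Let $M<\infty$, and fix $\delta$ and $k$. Suppose that, for all large $n$, a method has mean squared error at most $\delta^2$ on the class of Theorem 3.5. Suppose also that it uses $\mathcal O(n)$ expected bits, with an arbitrary constant, and always makes at most $k$ calls to the oracle of $f$. Then*
$$k\ge\frac{\ln(1/\delta)}{\ln(1/\rho)}-C(\mu,L,M).$$

*Proof.* Apply Proposition 2.6 to (3.7). The indices owned by oracle $1$ form at most $k$ runs. Let $w=C_1C_2\cdots C_2C_1$ be the word with $k+1$ factors $C_1$ and $k$ factors $C_2$. By (2.4), $w[S]e=0$. Using (3.1),
$$D_F(S)=D_{F-w/g}(S)+\|w\|_2^2/g^2\ge\rho_1^2\rho^{2k}/g^2.$$
Thus $\delta\ge\mu\rho_1\rho^k/g$, which is the claim. ∎

If $M\ge L$, then $L/(2\mu)\le\kappa\le L/\mu$. Also $1/\ln(1/\rho)\sim\sqrt\kappa/2$ for large $\kappa$. So in high dimension and at high accuracy, the order of the first bound in (1.2) cannot be improved by replacing the two gradient oracles with any others whose answers have $\mathcal O(n)$ bits. In this regime, Corollary 3.6 is a multi-round lower bound without structural assumptions, of the kind requested in [1].

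### 3.3 Sums of several strongly convex functions

The same two tools determine the least total rate for any fixed number of summands from a common class.

**Theorem 3.7.** *Fix $m\ge2$ and $0<\mu<L$. Consider sums of $m$ functions that are each $\mu$-strongly convex and $L$-smooth, with $\|x^*\|\le1$ and $\|\nabla f_i(x^*)\|\le2L$. The minimum of $\sum_ir_i$ over attainable $r$ equals (1.4).*

*Proof.* For $t>0$, put $\omega_i=\omega=(m-1)t$, so that $g=mt$. Define
$$\alpha=\frac{t-\mu}{\mu+\omega},\qquad\beta=\frac{t-L}{L+\omega},\qquad c=-\alpha\beta,\qquad\sigma=\alpha+\beta.$$
Note that $\alpha,\beta>-1$. A direct calculation gives
$$\Theta(t):=\frac m{1-(m-1)c}=\frac{(\mu+(m-1)t)(L+(m-1)t)}{\mu L+(m-1)t^2}.$$
This is the Rayleigh quotient, at the vector $\big(1,\,t\sqrt{(m-1)/(\mu L)}\big)$, of the matrix
$$\begin{pmatrix}1&q\\q&m-1\end{pmatrix},\qquad q=\frac{(L+\mu)\sqrt{m-1}}{2\sqrt{\mu L}}.$$
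Its largest eigenvalue is (1.4), and the corresponding eigenvector is positive. Moreover $\Theta(t)>m$ exactly when $\mu<t<L$. Hence (1.4) is the maximum of $\Theta$ on $(\mu,L)$.

*Lower bound.* For $t\in(\mu,L)$, give every $A_i$ the spectrum $\{\mu,L\}$, with weight $-\beta/(\alpha-\beta)$ on $\mu$. This weight is continuous and strictly monotone in $t$, so it is rational for a dense set of $t$. With this choice, $C_i$ is centered, takes the values $\alpha$ and $\beta$, and has variance $c$.

The functions $f_i(x)=\frac12x^\top A_ix-\mu b^\top x$ belong to the class. The region (1.5) is convex and symmetric, so its least total rate is attained at equal rates and equals $\Theta(t)$. Theorem 3.3 and continuity in $t$ give the lower bound.

*Upper bound.* Choose $t\in(\mu,L)$ with
$$\sigma\big(1+(m-1)c\big)+2(m-2)c=0.\tag{3.8}$$
Such a $t$ exists, because the left side is negative at $t=\mu$ and positive at $t=L$. At this point $-2<\sigma\le0$. Writing $d_i=y_i-y_i^*$, the form
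$$V=\sum_i\|d_i\|^2-\sigma\sum_{i<j}\langle d_i,d_j\rangle=\Big(1+\frac\sigma2\Big)\sum_i\|d_i\|^2-\frac\sigma2\Big\|\sum_id_i\Big\|^2$$
is therefore positive definite.

Let $s_i=\sum_{j\ne i}d_j$ and $z_i=T_i(\sum_{j\ne i}y_j)-y_i^*$. With $u,v$ as in the proof of Theorem 3.5, we have $s_i=\omega u+v$ and $z_i=tu-v$. Hence
$$\langle\alpha s_i-z_i,\ z_i-\beta s_i\rangle=(1+\alpha)(1+\beta)\langle v-\mu u,Lu-v\rangle\ge0.$$
Equivalently, $\|z_i\|^2-\sigma\langle z_i,s_i\rangle\le c\|s_i\|^2$. It follows that
$$\begin{aligned}\sum_i\big(V(y^{(i)})-V(y)\big)&\le\sum_i\big(c\|s_i\|^2-\|d_i\|^2+\sigma\langle d_i,s_i\rangle\big)\\&=-\big(1-(m-1)c\big)\sum_i\|d_i\|^2+\big(2(m-2)c+2\sigma\big)\sum_{i<j}\langle d_i,d_j\rangle\\&=-\big(1-(m-1)c\big)V(y),\end{aligned}$$
where the last step uses (3.8). Thus (3.5) holds with $r_i=\Theta(t)/m$. By Proposition 3.4, the total rate $\Theta(t)$ is attainable, and it is at most (1.4). ∎

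## 4 Conclusion

We have determined the high-dimensional bit complexity of strongly convex composite optimization with separate, unrestricted oracles. The square root of the condition number persists when gradients are replaced by arbitrary questions, so it is a cost of the separation itself. For independently rotated matrices with fixed finite spectra, linear methods with Gaussian quantization attain the whole limiting trade-off for every uniform limit of polynomials. For two convex summands, and for the total rate of any fixed number of summands from a common class, these random quadratics are exactly the worst case.

Our lower bounds take $n\to\infty$ at fixed accuracy and give no explicit threshold for $n$. The matching method uses public randomness and exact proximal steps. We have not determined the worst-case region for three or more summands with different smoothness constants. For that problem Theorem 3.3 gives only a necessary condition.
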